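\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,bm,cite,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{property}[thm]{Property}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Gt}{\tilde{\Gamma}}
\DeclareMathOperator{\sat}{sat}

\title{On the true domain of attraction of MPC with a weighted tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how far the stability regions certified for model predictive control (MPC) with a weighted finite tail can be extended.
Under a local assumption on the tail, a large enough weight is known to stabilize any state that can reach the origin in the $N$ steps preceding the tail.
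We show that this guarantee is sharp, already for linear plants with box input constraints and positive definite quadratic costs.
Given $N\geq1$, a tail length $M\geq2$, $\varepsilon\in(0,1/2]$ and two disjoint closed sets of weights in $[1,\infty]$, we construct such a plant, which meets the local assumption and comes to rest without input in $N+1$ steps.
Weights in the first set give global asymptotic stability.
For weights in the second, the true domain of attraction lies in the $N$-step null-controllable set scaled by $1+\varepsilon$.
Thus, weighting the tail can reduce the domain of attraction from the whole space to little more than the certified region.
For plants of unrestricted dimension, it is NP-hard to tell whether some weight has the first behavior or all weights have the second.
Finally, we solve a two-state example whose domain of attraction shrinks strictly as the weight grows.
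\end{abstract}

\section{Introduction}

Stability of model predictive control (MPC) is usually obtained from a terminal cost and a terminal constraint~\cite{mayne}.
The domain of attraction is then known exactly: it is the set of states that can reach the terminal set within the horizon.
Once the terminal constraint is dropped, the theory gives only inner estimates of this domain, and one may hope that the controller does much better than they indicate.

Several designs enlarge these estimates by weighting the end of the horizon.
The authors of~\cite{limon} scale a local control Lyapunov function (CLF) used as terminal cost, and recover in the limit essentially the region of the terminally constrained controller.
In~\cite{alamir}, steeply increasing stage weights stabilize states that can reach the origin within the horizon, provided that the stage cost is a local CLF.

Perez, Sanchez, Fele and Limon~\cite{perez} avoid the design of a CLF.
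They follow $N$ ordinary stages by $M$ optimized stages with weight $\lambda$, and assume a relaxed dynamic programming inequality for the tail on a set $\Omega$.
Their certified regions grow with $\lambda$ and essentially exhaust the $N$-step controllable set to $\Omega$, which they never leave.
Since the controller predicts $N+M$ steps, this limit could be an artifact of the proof.
It is also left open whether the true domain of attraction grows with $\lambda$.

Some drawbacks of large weights are known: they can invalidate a sufficient stability condition~\cite{gruene} and worsen performance bounds~\cite{koehler}.
These observations concern certificates.
For the closed loop itself, L\"ofberg~\cite{lofberg} proved that global asymptotic stability of constrained linear MPC is undecidable.
That fact does not tell where stability is lost, or how the loss depends on a tuning parameter.

In this note, we settle both questions about~\cite{perez} using linear plants with box input constraints and quadratic costs.
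For all $N\geq1$ and $M\geq2$, the true domain of attraction can be the whole space on one prescribed closed set of weights, and lie within a factor $1+\varepsilon$ of the $N$-step null-controllable set on any closed set disjoint from the first (Theorem~\ref{thm:main}).
We then show that it is NP-hard to find a weight that exceeds this factor, even when a globally stabilizing weight exists, and coNP-hard to verify that a given weight attains it (Theorem~\ref{thm:hard}).
These are worst-case results: the plants depend on $N$, $M$ and $\varepsilon$, their dimension is not fixed, and their costs are ill-conditioned.

Part of our technique comes from parametric optimization, where a single parameter is known to generate exponentially complex solution paths~\cite{gaertner}.
Sugishita and Carvalho~\cite{sugishita} proved that bilevel linear programming with one upper-level variable is NP-hard.
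We use their ternary encoding of truth assignments (see also~\cite{siegelmann}) and, as they do, geometrically separated weights to order the objectives.
What we add is a plant on which the receding-horizon loop carries out such a computation, for all $\lambda$ at once, with the outcome deciding the fate of every state outside a slightly enlarged certified region.

Section~II recalls the certified regions and defines the plants.
Section~III analyzes the closed loop and proves the two theorems.
Section~IV solves a small example, and Section~V draws conclusions.

\textit{Notation.}
We write $\sat(t)\coloneqq\max\{-1,\min\{1,t\}\}$, $\lVert\cdot\rVert$ for the Euclidean norm, and $x^+$ for the successor of $x$.
The interval $[1,\infty]$ carries its usual compact topology.

\section{Problem definition}

\subsection{Setup}
By a \emph{plant} we mean a system and a stage cost
\[
x^+=Ax+Bu,\qquad \ell(x,u)=x^\top Qx+u^\top Ru,
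\]
where $x\in\R^n$ is unconstrained, $u$ lies in a compact box $\U=-\U$ with nonempty interior, and $Q,R$ are diagonal and positive definite.
The set of states that can be steered to a set $\mathbb{T}$ in $N$ steps is denoted by $\X_N(\mathbb{T})$.

Given $N,M\geq1$ and $\lambda\geq1$, let $H\coloneqq N+M$. The controller of~\cite{perez} solves
\begin{equation}\label{eq:P}
V_{N,M}(x;\lambda)\coloneqq\min_{\bm u\in\U^H}\sum_{k=0}^{H-1}w_k\,\ell(x(k),u(k))
\end{equation}
with $x(0)=x$, where $w_k=1$ for $k<N$ and $w_k=\lambda$ for $N\leq k<H$, and applies the first optimal input.
This is a strictly convex quadratic program, so the feedback is unique, odd and continuous~\cite{bemporad}.
The \emph{true domain of attraction} $\D(\lambda)$ is the set of initial states whose closed-loop trajectory converges to the origin.

\subsection{Certified stability regions}
Let $V_M$ be the optimal unweighted cost over $M$ stages and $\mu_M$ the associated feedback.
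Assumption~1 of~\cite{perez} holds for every plant, because $\min_u\ell(x,u)=x^\top Qx$, and $V_M$ is continuous.
The remaining hypothesis of~\cite{perez} is the following.

\begin{assumption}\label{ass}
There is $N_1$ such that, for each $M\geq N_1$, some $\alpha\in(0,1]$ and $\beta>0$ satisfy
\[
V_M(Ax+B\mu_M(x))\leq V_M(x)-\alpha\ell(x,\mu_M(x))
\]
on $\Omega\coloneqq\{x\colon V_M(x)\leq\beta\}$.
\end{assumption}

\begin{proposition}[{\cite[Theorems~7 and~9]{perez}}]\label{prop:source}
Let Assumption~\ref{ass} hold, $M\geq N_1$, and let $d>0$ bound $\ell$ from below for $x\notin\Omega$.
For $\lambda\geq1/\alpha$, the origin is asymptotically stable and
\[
\Gt_N^d(\lambda)\coloneqq\{x\colon V_{N,M}(x;\lambda)\leq Nd+\lambda\beta\}\subseteq\D(\lambda).
\]
The sets $\Gt_N^d(\lambda)$ are nondecreasing in $\lambda$, and their union lies between $\X_N(\{V_M<\beta\})$ and $\X_N(\Omega)$.
\end{proposition}

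In particular,
\begin{equation}\label{eq:guarantee}
\X_N(\{0\})\subseteq\bigcup_{\lambda\geq1/\alpha}\Gt_N^d(\lambda)\subseteq\bigcup_{\lambda\geq1/\alpha}\D(\lambda).
\end{equation}
We will verify Assumption~\ref{ass} through a standard estimate (cf.~\cite{gruene}).

\begin{property}\label{prop:ass}
Let $\gamma\in[1,2)$ and $\beta>0$. Suppose that $V_k(x)\leq\gamma x^\top Qx$ for all $k$ whenever $x^\top Qx\leq\beta$.
Then Assumption~\ref{ass} holds with $N_1=2$, $\alpha=1-(\gamma-1)^2$ and this $\beta$.
\end{property}

\begin{proof}
Let $M\geq2$, $x\in\Omega$, $\ell_0\coloneqq\ell(x,\mu_M(x))$, and let $x^+$ be the successor under $\mu_M$.
Then $x^\top Qx\leq\beta$, so $V_M(x)\leq\gamma\ell_0$.
Also $(x^+)^\top Qx^+\leq V_M(x)-\ell_0\leq\beta$, so $V_M(x^+)\leq\gamma(V_M(x)-\ell_0)$.
Hence $V_M(x^+)-V_M(x)\leq(\gamma-1)(V_M(x)-\ell_0)-\ell_0\leq-\alpha\ell_0$.
\end{proof}

\subsection{A family of plants}\label{sec:plants}
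A \emph{circuit} is a finite list of functions of $(\kappa,t)\in\R^2$, called nodes, of the form
\[
\xi_i=\sat\Big(c_i+c_i'\kappa+c_i''t+\sum_{l<i}c_{il}\xi_l\Big),\quad i=1,\dots,\nu,
\]
with rational coefficients. Its output is $h(\kappa,t)\coloneqq\xi_\nu$.
We associate a plant with each circuit, each pair $N,M$ and each $\varepsilon\in(0,1/2]$. Let
\[
K\coloneqq\nu+3,\quad a\coloneqq\frac3\varepsilon,\quad b\coloneqq3a^H,\quad q\coloneqq\frac\varepsilon2,\quad\tau\coloneqq\frac\varepsilon8 .
\]
The state is $x=(p,s_1,\dots,s_N)$, with $p\in\R^H$ and $s_i\in\R^{H+K}$. The input is
\[
u=(v,z,y)\in[-1,1]^H\times[-b,b]^H\times[-1,1]^K .
\]
Define the linear forms $L_1\coloneqq z_H/\tau$, $L_2\coloneqq y_1$, $L_K\coloneqq z_H/\tau-y_1$ and, for $i=1,\dots,\nu$,
\[
L_{2+i}\coloneqq c_iy_1+c_i'y_2+c_i''z_H/\tau+\sum_{l<i}c_{il}y_{2+l}.
\]
Each $L_i$ depends only on $z_H,y_1,\dots,y_{i-1}$.
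The \emph{residual} $r\in\R^{H+K}$ has entries
\[
r_j\coloneqq p_j-v_j-z_j\quad(j\leq H),\qquad r_{H+i}\coloneqq L_i-y_i ,
\]
and the dynamics are
\begin{equation}\label{eq:dyn}
\begin{aligned}
p_1^+&=\tfrac45(y_K-y_{K-1}),& p_{j+1}^+&=az_j\quad(j<H),\\
s_1^+&=r,& s_{i+1}^+&=s_i\quad(i<N).
\end{aligned}
\end{equation}

To define the cost, let $G\geq2$ be the largest sum of the absolute values of the coefficients of a form $L_i$ in the variables $(z_H/\tau,y)$, and set
\begin{gather*}
\bar L\coloneqq Gb/\tau,\qquad C\coloneqq8Hq^{1-N}\bar L^2,\\
\eta\coloneqq\frac{\varepsilon}{8KG^K},\qquad\theta\coloneqq\frac{\eta^2}{2C},\qquad\delta\coloneqq\theta^{K+1}.
\end{gather*}
Then $|L_i|\leq\bar L$ on $\U$, $b\leq\bar L$, $\theta\leq1/2$, and
\begin{equation}\label{eq:small}
\theta(1+2\bar L^2+C)\leq\eta^2<\varepsilon^2/4 .
\end{equation}
With $\lVert r\rVert_\theta^2\coloneqq\sum_{j=1}^Hr_j^2+\sum_{i=1}^K\theta^ir_{H+i}^2$, the stage cost is given by
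\begin{equation}\label{eq:cost}
\begin{aligned}
x^\top Qx&=\delta\lVert p\rVert^2+\textstyle\sum_{i=1}^Nq^{i-1}\lVert s_i\rVert_\theta^2,\\
u^\top Ru&=q\delta\lVert v\rVert^2+\delta\lVert z\rVert^2+\delta\lVert y\rVert^2+\theta^2y_2^2 .
\end{aligned}
\end{equation}

The plant can be read as a ring of $H$ cells.
In cell $j$, the input $v_j$ absorbs up to one unit of $p_j$.
The excess is either paid for as a residual, which leaves the system after $N$ steps, or passed on by $z_j$.
Passing it on is almost free but amplifies it, and the controller prefers to do so.
Cell $H$, the \emph{gate}, also contains $y$. It evaluates the circuit and accordingly discards or renews the excess.
The states with no excess form the set
\[
\Sb\coloneqq\{x\colon |p_j|\leq1,\ j=1,\dots,H\}.
\]

\begin{lemma}\label{lem:basic}
The plant \eqref{eq:dyn}, \eqref{eq:cost} satisfies $A^{N+1}=0$ and
\[
\Sb\subseteq\X_N(\{0\})\neq\R^n=\X_{N+1}(\{0\}).
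\]
Moreover, Assumption~\ref{ass} holds with $N_1=2$, $\alpha=1-\varepsilon^2$ and $\beta=\delta$.
\end{lemma}

\begin{proof}
With zero input, $p$ moves into $s_1$ and is then shifted out, so $A^N\neq0=A^{N+1}$.
As $\U$ is bounded, $\X_N(\{0\})\neq\R^n$.
For $x\in\Sb$, apply $u=(p,0,0)$ and zero inputs afterwards.
Then $p(1)=0$ and all residuals vanish, so $x(N)=0$.
The total cost is at most
\[
(1+q)\delta\lVert p\rVert^2+\sum_{i=1}^N\frac{q^{i-1}}{1-q}\lVert s_i\rVert_\theta^2\leq(1+\varepsilon)\,x^\top Qx .
\]
Since $x^\top Qx\leq\delta$ implies $x\in\Sb$, Property~\ref{prop:ass} applies with $\gamma=1+\varepsilon$.
\end{proof}

\section{Theoretical analysis}

\subsection{The closed loop}\label{sec:loop}
We begin by splitting \eqref{eq:P} into problems with a scalar state.
Set $w_k\coloneqq0$ for $k\geq H$ and $W_k\coloneqq\sum_{i=1}^Nq^{i-1}w_{k+i}$.
Since $s_i(k+i)=r(k)$, the objective of \eqref{eq:P} equals
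\begin{equation}\label{eq:split}
\sum_{k=0}^{H-1}\!\Big[w_k\big(\delta\lVert p(k)\rVert^2+u(k)^\top\! Ru(k)\big)+W_k\lVert r(k)\rVert_\theta^2\Big]
\end{equation}
plus a term that depends only on $s_1(0),\dots,s_N(0)$.
Write $W\coloneqq W_0$. From $W\geq w_1$ and $W\geq q^{N-1}w_N$ we get
\begin{equation}\label{eq:W}
W\geq1,\qquad \max\{w_k,W_k\}\leq2w_N\leq2q^{1-N}W .
\end{equation}
The gate will sense the weight through the number
\[
\kappa=\kappa(\lambda)\coloneqq W/(W+1).
\]
As a function of $\lambda$, $W$ is affine with slope $q^{N-1}\in(0,1]$, and $W\leq4/3$ at $\lambda=1$.
Hence $\kappa$ extends to a continuous, strictly increasing function on $[1,\infty]$, with $\kappa(1)\leq4/7$ and $\kappa(\infty)=1$.

The $k$th summand of \eqref{eq:split} is a sum over cells.
The term of cell $j$ involves only $p_j(k)$ and the inputs of that cell, namely $(v_j,z_j)$ and, if $j=H$, also $y$.
These inputs determine $p_{j+1}(k+1)$, where cell indices are taken modulo $H$.
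Since $\U$ is a box, \eqref{eq:P} separates into $H$ independent problems, called \emph{chains}.
Chain $j$ starts from $p_j$ and occupies cell $j+k$ at time $k$.
The closed loop therefore satisfies
\[
p_{j+1}^+=\varphi_j(p_j),\qquad j=1,\dots,H,
\]
for odd continuous functions $\varphi_j$ that depend on $\lambda$.

Let $F_j(\pi)\geq0$ be the optimal cost, over times $1,\dots,H-1$, of a chain that occupies cell $j$ at time $1$ with $p_j(1)=\pi$.
The inputs applied in cell $j$ minimize the cost of that cell at time $0$ plus $F_{j+1}(p_{j+1}^+)$.
The next lemma shows that this continuation cost is small, that values up to $1$ are absorbed, and that values from $1+\varepsilon$ on are passed on.

\begin{lemma}\label{lem:cell}
For all $\lambda\geq1$ and all $j$, the following hold.
\begin{enumerate}[i)]
\item If $|\pi|\leq3$, then $F_j(\pi)\leq C\theta W$ and $F_1(\pi)\leq C\delta W$.
\item If $|p_j|\leq1$, then $|\varphi_j(p_j)|\leq|p_j|/2$. Moreover, on $\Sb$ the closed loop satisfies $(x^+)^\top Qx^+\leq q\,x^\top Qx$.
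\item If $|p_j|\geq1+\varepsilon$, the applied input satisfies $|z_j|>\varepsilon/2$. In particular, $|\varphi_j(p_j)|>3/2$ if $j<H$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) In each visited cell $l$, choose $v_l=0$ and $z_l=p_l$, and at the gate choose $y=0$.
The value carried at time $k$ is at most $3a^{k-1}\leq b$ in magnitude, so these inputs are admissible, and $r_l=0$.
By \eqref{eq:W}, the terms in $p$ and $z$ add up to at most $H\cdot2q^{1-N}W\cdot2\delta b^2\leq C\delta W/2$.
The gate is visited at most once, and its residuals cost at most $2q^{1-N}W\cdot2\theta\bar L^2\leq C\theta W/2$.
A chain that is in cell $1$ at time $1$ does not reach the gate by time $H-1$, so this last term is absent from the bound on $F_1$.

ii) The choice $v_j=p_j$, with all other inputs of the chain equal to zero, costs $(1+q)\delta p_j^2$.
Let $\rho_j$ be the contribution of cell $j$ to $\lVert r(0)\rVert_\theta^2$ at the optimum.
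As $W,w_1\geq1$, the optimal cost is at least $\delta p_j^2+\rho_j+\delta\varphi_j(p_j)^2$. Thus
\[
\rho_j+\delta\varphi_j(p_j)^2\leq q\delta p_j^2 ,
\]
which gives the first claim because $q\leq1/4$.
On $\Sb$, summing over $j$ yields $\lVert s_1^+\rVert_\theta^2+\delta\lVert p^+\rVert^2\leq q\delta\lVert p\rVert^2$.
The shift multiplies the weight of each remaining $s_i$ by $q$, and the second claim follows.

iii) By symmetry, let $p_j\geq1+\varepsilon$.
Choose $v_j=1$, $z_j=\varepsilon$ and, if $j=H$, $y=0$, and continue optimally.
The next value is $3$ or $0$. By i) and \eqref{eq:small}, the cost is at most
\begin{multline*}
\delta p_j^2+W(p_j-1-\varepsilon)^2+\theta W(1+2\bar L^2+C)\\
<\delta p_j^2+W(p_j-1-\varepsilon/2)^2 .
\end{multline*}
Here the three terms proportional to $\theta W$ bound the input cost, the gate residuals and the continuation cost, respectively.
Any choice with $z_j\leq\varepsilon/2$ has $r_j\geq p_j-1-\varepsilon/2>0$.
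It therefore costs at least the right-hand side and is not optimal.
\end{proof}

We next show that the gate evaluates the circuit, with an error bound that holds for every state and every weight.

\begin{lemma}\label{lem:gate}
Let $\lambda\geq1$ and $p_H\in\R$. Let $z_H$ be the applied input and $t\coloneqq|z_H|/\tau$.
\begin{enumerate}[i)]
\item If $t\leq1$ or $h(\kappa,t)=1$, then $|\varphi_H(p_H)|\leq9/10$.
\item If $t\geq2$ and $h(\kappa,t)=-1$, then $|\varphi_H(p_H)|\geq3/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $v_H$ and $z_H$ at their optimal values. The optimal $y$ minimizes
\begin{equation}\label{eq:gate}
\sum_{i=1}^KT_i+\delta\lVert y\rVert^2+F_1\big(\tfrac45(y_K-y_{K-1})\big),
\end{equation}
where $T_i\coloneqq\theta^iW(L_i-y_i)^2$ for $i\neq2$ and $T_2\coloneqq\theta^2W(L_2-y_2)^2+\theta^2y_2^2$.
Put $\kappa_2\coloneqq\kappa$ and $\kappa_i\coloneqq1$ for $i\neq2$.

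Fix $i$ and keep $y_1,\dots,y_{i-1}$ optimal.
As a function of $y_i$, $T_i$ is a quadratic with leading coefficient at least $\theta^iW$, and its minimizer on $[-1,1]$ is $\hat y_i\coloneqq\sat(\kappa_iL_i)$.
Replace $(y_i,\dots,y_K)$ by $(\hat y_i,0,\dots,0)$.
This leaves the terms of \eqref{eq:gate} with index below $i$ unchanged, and lowers $T_i$ by at least $\theta^iW(y_i-\hat y_i)^2$.
The other terms were nonnegative. By Lemma~\ref{lem:cell}-i, they now add up to at most
\[
2\theta^{i+1}W\bar L^2+\delta+C\delta W\leq\theta^iW\eta^2,
\]
where we used $\delta\leq\theta^{i+1}$ and \eqref{eq:small}.
Optimality of $y$ thus gives $|y_i-\hat y_i|\leq\eta$.

Define $\bar y$ by the exact recursion $\bar y_i=\sat(\kappa_iL_i(z_H,\bar y))$.
Since $\sat$ is nonexpansive, $|y_i-\bar y_i|\leq\eta+G\max_{l<i}|y_l-\bar y_l|$.
Hence $|y_i-\bar y_i|\leq\eta KG^K\leq1/16$ for all $i$, and
\begin{equation}\label{eq:err}
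\big|\varphi_H(p_H)-\tfrac45(\bar y_K-\bar y_{K-1})\big|\leq1/10 .
\end{equation}

As $\bar y$ is odd in $z_H$, we may take $z_H\geq0$.
If $t\leq1$, then $\bar y_1=t$ and $\bar y_K=0$.
If $t\geq1$, then $\bar y_1=1$ and $\bar y_2=\kappa$, so $\bar y_{2+i}=\xi_i(\kappa,t)$ for $i\leq\nu$.
In that case $\bar y_{K-1}=h(\kappa,t)$ and $\bar y_K=\sat(t-1)\in[0,1]$.
Therefore $|\bar y_K-\bar y_{K-1}|$ is at most $1$ in case i) and equals $2$ in case ii).
Both claims now follow from \eqref{eq:err}.
\end{proof}

The two lemmas allow us to read the behavior of the closed loop off the circuit.

\begin{proposition}\label{prop:loop}
For every $\lambda\geq1$, the origin is exponentially stable and $\Sb\subseteq\D(\lambda)$. Moreover, with $\kappa=\kappa(\lambda)$:
\begin{enumerate}[i)]
\item if $h(\kappa,t)=1$ for all $t\geq1$, then $\D(\lambda)=\R^n$;
\item if $h(\kappa,t)=-1$ for all $t\geq4$, then $\D(\lambda)\subseteq(1+\varepsilon)\Sb$;
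\item if $h(\kappa,t)=-1$ for some $t\in[2,4]$, then $(1+\varepsilon)\Sb\not\subseteq\D(\lambda)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cell}-ii, $\Sb$ is an invariant neighborhood of the origin on which $x^\top Qx$ decays geometrically.

i) Each entry of $p$ passes through the gate within $H$ steps.
It leaves with magnitude at most $9/10$ by Lemma~\ref{lem:gate}-i, and then stays in $[-1,1]$ by Lemma~\ref{lem:cell}-ii.
Hence every trajectory is in $\Sb$ at time $H$.

ii) Let $|p_j|\geq1+\varepsilon$.
If $j<H$, Lemma~\ref{lem:cell}-iii gives $|\varphi_j(p_j)|\geq3/2$.
If $j=H$, it gives $t>4$, and Lemma~\ref{lem:gate}-ii yields the same bound.
Since $3/2\geq1+\varepsilon$, some entry of $p$ has magnitude at least $3/2$ at every later time.

iii) Let $\Phi\coloneqq\varphi_H\circ\dots\circ\varphi_1$, and let $\zeta(\pi)$ be the input $z_H$ applied at time $H-1$ when $p_1(0)=\pi$.
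Both functions are odd and continuous, and $|\zeta(1+\varepsilon)|>4\tau$ by Lemma~\ref{lem:cell}-iii.
Thus $|\zeta(\hat\pi)|=t\tau$ for some $\hat\pi\in(0,1+\varepsilon)$, and Lemma~\ref{lem:gate}-ii gives $|\Phi(\hat\pi)|\geq3/2>\hat\pi$.
On the other hand, $|\Phi(\pi)|<\pi$ on $(0,1]$.
Hence $|\Phi(\pi^*)|=\pi^*$ for some $\pi^*\in(1,\hat\pi)$.
The state with $p_1=\pi^*$ and all other entries zero lies in $(1+\varepsilon)\Sb$, and its trajectory has $|p_1|=\pi^*$ every $H$ steps.
\end{proof}

\subsection{Sharpness of the certified regions}
Our main result follows by choosing a circuit that separates two sets of weights.

\begin{thm}\label{thm:main}
Let $N\geq1$, $M\geq2$ and $\varepsilon\in(0,1/2]$, and let $\Lambda_+,\Lambda_-$ be disjoint closed subsets of $[1,\infty]$.
There is a plant with $A^{N+1}=0$ that satisfies Assumption~\ref{ass} with $N_1=2$ and $\alpha=1-\varepsilon^2$, and has the following properties for every finite $\lambda\geq1$.
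The origin is exponentially stable in closed loop, and
\begin{enumerate}[i)]
\item $\D(\lambda)=\R^n$ if $\lambda\in\Lambda_+$;
\item $\D(\lambda)\subseteq(1+\varepsilon)\X_N(\{0\})\neq\R^n$ if $\lambda\in\Lambda_-$.
\end{enumerate}
\end{thm}

\begin{proof}
The sets $\kappa(\Lambda_+)$ and $\kappa(\Lambda_-)$ are disjoint compact subsets of $[0,1]$.
Choose an integer $J\geq1$ such that their distance exceeds $2/J$ (any $J$ will do if one of them is empty).
For $i=0,\dots,J$, let $e_i\coloneqq1$ if $i/J$ is within $1/J$ of $\kappa(\Lambda_+)$, and $e_i\coloneqq-1$ otherwise.
The piecewise linear interpolant of these values is
\[
g(\kappa)=\frac{e_0+e_J}2+\sum_{i=1}^J\frac{e_i-e_{i-1}}2\sat(2J\kappa-2i+1).
\]
A grid interval that meets $\kappa(\Lambda_\pm)$ has the value $\pm1$ at both ends, so $g=\pm1$ on $\kappa(\Lambda_\pm)$.
The function $h\coloneqq\sat(g(\kappa))$ is the output of a circuit with $J+1$ nodes.
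Lemma~\ref{lem:basic} and Proposition~\ref{prop:loop}, applied to its plant, give all the claims.
\end{proof}

Two choices answer the questions raised in the Introduction.
For $\Lambda_+=\emptyset$ and $\Lambda_-=[1,\infty]$, the inclusions \eqref{eq:guarantee} continue as
\[
\bigcup_{\lambda\geq1}\D(\lambda)\subseteq(1+\varepsilon)\X_N(\{0\}),
\]
although $\X_{N+1}(\{0\})=\R^n$.
Hence no analysis under Assumption~\ref{ass} can enlarge the limit region of Proposition~\ref{prop:source} by a fixed factor, or replace $N$ by $N+1$ in \eqref{eq:guarantee}, for any tail length $M\geq2$.

For $\Lambda_+=\{1\}$ and $\Lambda_-=[1/\alpha,\infty]$, the unweighted controller is globally stabilizing.
Yet every weight $\lambda\geq1/\alpha$ confines the domain of attraction to $(1+\varepsilon)\X_N(\{0\})$, and $1/\alpha$ can be taken arbitrarily close to $1$.

\begin{remark}
The conditions $\varepsilon>0$ and $M\geq2$ are needed.
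The last set in \eqref{eq:guarantee} is open and the first is closed, so they coincide only if both are $\R^n$.
If Assumption~\ref{ass} holds for $M=1$, then $\mu_1=0$ and $A^\top QA\preceq(1-\alpha)Q$.
Every $\beta$ is then allowed, and Proposition~\ref{prop:source} gives $\D(\lambda)=\R^n$ for $\lambda\geq1/\alpha$.
\end{remark}

\begin{remark}
Lemmas~\ref{lem:cell} and~\ref{lem:gate} use only $H>N$ and $1=w_0\leq w_k\leq w_N$ for $k<H$, and they concern a single step.
For $h\equiv-1$, no state outside $(1+\varepsilon)\X_N(\{0\})$ is therefore stabilized by any such weights, even if they are changed at every step.
With $H=N+1$, this covers all positive nondecreasing profiles, in the spirit of~\cite{alamir}.
It also covers the scheme of~\cite{limon} with terminal cost $\lambda x^\top Qx$.
For $\lambda\geq1/(1-q)$ this cost is a CLF on $\Sb$, because $u=(p,0,0)$ gives $\ell(x,u)+\lambda(x^+)^\top Qx^+\leq(1+\lambda q)x^\top Qx$.
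\end{remark}

\subsection{Complexity bounds}
Theorem~\ref{thm:main} leaves room for methods that tune the weight, or certify a larger region, for each plant separately.
To bound what they can achieve efficiently, we encode a Boolean formula in the circuit, using the digit recursion of~\cite{sugishita}.

\begin{lemma}\label{lem:sat}
From a formula $\psi$ in conjunctive normal form, one can construct in polynomial time a circuit $h_\psi$ with one input $g$, and a map from $g\in\R$ to truth assignments, such that:
\begin{enumerate}[i)]
\item $h_\psi(g)=-1$ unless the assignment of $g$ satisfies $\psi$;
\item if $\psi$ is satisfiable, then $h_\psi(g)=1$ for some rational $g\in(-1,1)$.
\end{enumerate}
For rational $g$, the assignment is computable in polynomial time.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{thm}\label{thm:hard}
Fix $N\geq1$, $M\geq2$ and a rational $\varepsilon\in(0,1/2]$.
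Consider plants of arbitrary dimension, with rational data written in binary, that satisfy $A^N\neq0=A^{N+1}$ and Assumption~\ref{ass} with $N_1=2$ and $\alpha=1-\varepsilon^2$.
\begin{enumerate}[i)]
\item It is NP-hard to distinguish plants with $\D(\lambda)=\R^n$ for some $\lambda\geq1/\alpha$ from plants with $\D(\lambda)\subseteq(1+\varepsilon)\X_N(\{0\})$ for all $\lambda\geq1$.
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every plant that has a globally stabilizing rational weight, a rational $\lambda\geq1$ with $\D(\lambda)\not\subseteq(1+\varepsilon)\X_N(\{0\})$.
\item For each fixed $\lambda\geq1$, it is coNP-hard to decide whether $(1+\varepsilon)\X_N(\{0\})\subseteq\D(\lambda)$, even if all positive instances are promised to satisfy $\D(\lambda)=\R^n$.
\end{enumerate}
\end{thm}

\begin{proof}
For a circuit with integer coefficients, the plant of Section~\ref{sec:plants} has $O(K)$ states and inputs, and its entries have $O(K^2\log G)$ bits.
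The plants below can thus be computed from $\psi$ in polynomial time. They belong to the stated class by Lemma~\ref{lem:basic}.

i) Take $h(\kappa,t)\coloneqq h_\psi(12\kappa-9)$.
If $\psi$ is unsatisfiable, then $h\equiv-1$ and Proposition~\ref{prop:loop}-ii applies to every $\lambda$.
Otherwise $h(\kappa,\cdot)\equiv1$ for some rational $\kappa\in(2/3,5/6)$.
As $\kappa(1)\leq4/7$, this value is attained at a rational $\lambda>1$.
There $2<W\leq4/3+(\lambda-1)$, so $\lambda>5/3>1/\alpha$, and Proposition~\ref{prop:loop}-i gives $\D(\lambda)=\R^n$.

ii) For the same plant, $\D(\lambda)\not\subseteq(1+\varepsilon)\X_N(\{0\})$ forces $h_\psi(12\kappa(\lambda)-9)\neq-1$.
By Lemma~\ref{lem:sat}-i, the algorithm would yield a satisfying assignment of every satisfiable formula.

iii) Take $h(\kappa,t)\coloneqq-h_\psi(t-3)$, which is a circuit output because $\sat$ is odd.
If $\psi$ is unsatisfiable, then $h\equiv1$ and $\D(\lambda)=\R^n$.
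Otherwise $h(\kappa,t)=-1$ for some $t\in(2,4)$.
Proposition~\ref{prop:loop}-iii then gives a state of $(1+\varepsilon)\Sb\subseteq(1+\varepsilon)\X_N(\{0\})$ outside $\D(\lambda)$.
\end{proof}

\section{Numerical example}
A shrinking domain of attraction requires neither many states nor extreme data. Consider a single cell,
\[
p^+=\tfrac52z,\qquad s^+=p-v-z,\qquad|v|\leq1,\quad|z|\leq20,
\]
with $\ell=p^2+125s^2+v^2/2+25z^2$, $N=1$ and $M=2$.
For $|p|\leq1$, the input $(v,z)=(p,0)$ reaches the origin in one step.
Property~\ref{prop:ass} thus applies with $\gamma=3/2$ and $\beta=1$, so the certified regions are nondecreasing for $\lambda\geq1/\alpha=4/3$.
We claim that $\D(1)=\R^2$, whereas for $\lambda\geq4/3$
\[
\D(\lambda)=\{(p,s)\colon|p|<\bar p(\lambda)\},\qquad\bar p(\lambda)\coloneqq\frac{25\lambda}{4(\lambda-1)}.
\]
The half-width $\bar p$ is $25$ at $\lambda=4/3$, $12.5$ at $\lambda=2$, and decreases to $6.25$.

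To verify this, let $p>0$ and put $\bar p(1)\coloneqq\infty$.
The tail cost is
\[
V_2(p,s)=p^2+125s^2+\min_{v,z}\{\tfrac12v^2+\tfrac{125}4z^2+125r^2\},
\]
with $r=p-v-z$.
At the optimum, $v=\sat(250r)$ and $z=20\sat(r/5)$.
The optimal residual $r_1(p)$ is therefore nonnegative and at least $(p-1)/5$, with equality for $p\in[1.02,26]$. Moreover, $\partial V_2/\partial p=2p+250r_1(p)$.

Minimize the objective of \eqref{eq:P} over all inputs except $z=z(0)$, and divide by $250\lambda$.
The result is strictly convex in $z$, and for $0\leq z\leq p$ its derivative is
\begin{multline*}
\chi(z,p)=\frac z{5\lambda}+\frac z{20}+\frac52r_1\Big(\frac{5z}2\Big)\\
-\max\Big\{\frac{p-z}{1+250\lambda},\,p-z-1\Big\}.
\end{multline*}
Clearly $\chi(0,p)<0$. Now take $z=2p/5$, which corresponds to $p^+=p$.
If the first entry attains the maximum, then $\chi>0$, because that entry is smaller than $z/20$.
Otherwise
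\[
\chi(2p/5,p)\geq\tfrac12-\tfrac2{25}(1-1/\lambda)\,p .
\]
For $\lambda\geq4/3$ and $p=\bar p\in(6.25,25]$, the second case occurs with equality, so $\chi(2\bar p/5,\bar p)=0$.

Hence $0<p<\bar p$ implies $0<p^+<p$.
The feedback is continuous and does not depend on $s$, so the state converges to the origin.
For $p\geq\bar p$, we have $\chi(2\bar p/5,p)\leq0$ because $\chi$ is nonincreasing in $p$.
As $2\bar p/5\leq10$ is admissible, $p^+\geq\bar p$. Negative $p$ is symmetric, which proves the claim.

\section{Conclusions}
We have shown that the limit region certified in~\cite{perez} is, in the worst case and up to a factor arbitrarily close to one, the region that the weighted tail actually stabilizes.
This holds already for nilpotent linear plants with box input constraints.
Beyond that region, global stability can be gained and lost on any two disjoint closed sets of weights, and it is NP-hard to find a weight that improves on the region by a fixed factor.
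Our hardness results rely on growing dimension and on widely separated cost coefficients.
They leave open the complexity of tuning for plants of fixed dimension or bounded conditioning.

\appendix
\subsection{Proof of Lemma~\ref{lem:sat}}
Let $\psi$ have $k$ variables. Put $g_1\coloneqq g$ and
\[
g_{i+1}\coloneqq3g_i-2\sat(3g_i),\qquad i=1,\dots,k-1,
\]
and take the functions $\sat(3g_i)$ as nodes.
Each $g_i$ is a linear combination of $g$ and earlier nodes, with integer coefficients of $O(k)$ bits.
The assignment of $g$ makes variable $i$ true if and only if $g_i>0$.

Represent variable $i$ by the node $\sat(6g_i-1)$ and its negation by $\sat(-6g_i-1)$.
Represent a clause with $l$ literals by $\sat(\Sigma+l-1)$, where $\Sigma$ is the sum of its literal nodes.
If there are $c$ clauses, let $h_\psi\coloneqq\sat(\Sigma'-c+1)$, where $\Sigma'$ is the sum of the clause nodes.

For i), the node of a literal that is false under the assignment of $g$ equals $-1$.
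The node of a violated clause then equals $-1$, so $\Sigma'\leq c-2$ and $h_\psi(g)=-1$.

For ii), write a satisfying assignment as $\sigma\in\{-1,1\}^k$, with $1$ for true, and let $g\coloneqq2\sum_{l=1}^k\sigma_l3^{-l}\in(-1,1)$.
By induction, $g_i=2\sum_{l=i}^k\sigma_l3^{i-1-l}$.
Indeed, this formula gives $\sigma_ig_i\geq2/3-1/3$, hence $\sat(3g_i)=\sigma_i$, which yields the formula for $i+1$.
Since $\sigma_ig_i\geq1/3$, the node of every true literal equals $1$.
Every clause then has $\Sigma\geq2-l$, so all clause nodes equal $1$ and $h_\psi(g)=1$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{mayne} D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, pp.~789--814, 2000.
\bibitem{limon} D.~Limon, T.~Alamo, F.~Salas, and E.~F. Camacho, ``On the stability of constrained MPC without terminal constraint,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~5, pp.~832--836, 2006.
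\bibitem{alamir} M.~Alamir, ``Stability proof for nonlinear MPC design using monotonically increasing weighting profiles without terminal constraints,'' \emph{Automatica}, vol.~87, 2018. arXiv:1703.02761.
\bibitem{perez} M.~Perez, I.~Sanchez, F.~Fele, and D.~Limon, ``On the recursive feasibility and stability of MPC without terminal constraints,'' arXiv:2611.23017, 2026.
\bibitem{gruene} L.~Gr\"une, J.~Pannek, M.~Seehafer, and K.~Worthmann, ``Analysis of unconstrained nonlinear MPC schemes with time varying control horizon,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~8, pp.~4938--4962, 2010.
\bibitem{koehler} J.~K\"ohler, M.~N. Zeilinger, and L.~Gr\"une, ``Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs,'' arXiv:2110.11021, 2021.
\bibitem{lofberg} J.~L\"ofberg, ``The global asymptotic stability problem for linear MPC is undecidable,'' arXiv:2609.09930, 2026.
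\bibitem{gaertner} B.~G\"artner, M.~Jaggi, and C.~Maria, ``An exponential lower bound on the complexity of regularization paths,'' arXiv:0903.4817, 2009.
\bibitem{sugishita} N.~Sugishita and M.~Carvalho, ``Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable,'' arXiv:2510.21126, 2025.
\bibitem{siegelmann} H.~T. Siegelmann and E.~D. Sontag, ``On the computational power of neural nets,'' \emph{J. Comput. Syst. Sci.}, vol.~50, no.~1, pp.~132--150, 1995.
\bibitem{bemporad} A.~Bemporad, M.~Morari, V.~Dua, and E.~N. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, vol.~38, no.~1, pp.~3--20, 2002.
\end{thebibliography}

\end{document}
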